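# Interactive Information Reconciliation at the Finite Key Limit in Quasi-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information that must be disclosed to reconcile two raw keys of length $n$ in quantum key distribution is known up to $O(\log n)$ bits. However, the protocols that attain this limit rely on exhaustive search. Here we attain it efficiently with an interactive protocol of the Cascade type, which compares adaptively chosen parities and is charged one bit per parity. We assume independent bit errors with known probabilities, a constant fraction of them bounded away from $0$, $\frac12$ and $1$. The protocol uses $O(n\log n)$ arithmetic operations and $O(n^\gamma)$ rounds, for any fixed $\gamma>0$. Its number of parities exceeds the self-information of the error pattern by $O(\log n)$ on average. For the binary-binary and binary-Gaussian distributions it meets the finite key limit up to $O(\log n)$ under a fixed budget, and comes within $O(\log n)$ of the Shannon limit on average. The results are asymptotic, and the constants are too large for practical use.

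## I. Introduction

Quantum key distribution (QKD) [1] leaves two honest parties, Alice and Bob, with raw keys of length $n$ that are neither identical nor secret. Two classical steps repair this. In *information reconciliation* (IR) the parties talk over a public channel until Bob can reproduce Alice's string. In *privacy amplification* they hash that string to a shorter, secret one. What is disclosed in the first step is subtracted from the key in the second.

For one-way IR this loss is well understood. Tomamichel, Martinez-Mateo, Pacher and Elkouss [2] showed that the shortest syndrome allowing failure probability $\varepsilon$ has length
$$nH+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)+O(\log n). \tag{1}$$
Here $H$ and $V$ are the conditional entropy and the conditional entropy variance of the source, and $\Phi$ is the standard normal distribution function. They pointed out that their proof yields no usable code, and left open whether efficient codes reach (1). For low-density parity-check codes they fitted the leakage to
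$$\xi_1\, nH+\xi_2\sqrt{nV}\,\Phi^{-1}(1-\varepsilon) \tag{2}$$
and found $\xi_1$ between $1.05$ and $1.16$ and $\xi_2$ as large as $3.82$.

We ask whether a loss of this kind is the necessary price of efficient computation. The same tension appears in the work of Brassard and Salvail [3], whose optimal protocol is inefficient and whose practical protocol, Cascade, is not optimal. We show that, in the interactive model of Cascade, quasi-linear running time costs only $O(\log n)$ additional parities for both sources studied in [2]. We make no claim about one-way protocols. We state the results in Sec. II, prove them in Secs. III and IV, and discuss open issues in Sec. V.

## II. Efficient reconciliation at the fundamental limit

Alice holds $X\in\mathbb F_2^n$ and Bob holds $Y=X+E$. The errors $E_i$ are independent, and the probabilities $p_i=\Pr[E_i=1]\in(0,1)$ are public. A *query* is a linear form $f$: Alice announces $f(X)$ and Bob replies with $f(X)+f(Y)=f(E)$. A *parity protocol* chooses queries from earlier replies and public coins, and outputs an estimate $\hat E$. Queries chosen together form a *round*. We write $T$ for the number of queries and $\imath(E)=-\log P_E(E)$ for the self-information of the error pattern.

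As for Cascade, we take $T$ as the leakage. Bob's replies are not charged, since they are determined by $E$ and public data. An eavesdropper who is given $E$ learns at most $T$ further bits from the discussion. A security proof must allow for her knowing $E$, which costs nothing in many settings but not in all [4], [5].

Without a limit on computation, one can get close to $\imath(E)$ by sending random hash values until decoding succeeds [6], [7]. Optimized versions of Cascade [8], [9] and blind reconciliation [10] are fast, but their closeness to the limit is assessed by simulation. The best published guarantee for an efficient protocol that we know of comes from polar codes [11] with large kernels [12], [13]. It is $nH+n^{1/2+\alpha}$ for any fixed $\alpha>0$, so the excess is larger than the whole second term of (1).

Let $\phi(p)=\min\{p,|p-\frac12|,1-p\}$, and call $p$ *$a$-moderate* if $\phi(p)\ge a$. As is usual for polar codes, elementary operations on real numbers (including roots, logarithms and rounding) have unit cost.

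**Theorem 1.** *Fix $a,\gamma>0$ and $A\ge2$. Suppose that the errors are independent and at least $an$ of the $p_i$ are $a$-moderate. Then there is a parity protocol with $O(n\log n)$ operations and $O(n^\gamma)$ rounds such that*
$$\Pr[\hat E\ne E]\le n^{-A}\qquad\text{and}\qquad \mathbb E\big[\max\{T-\imath(E),0\}\big]=O(\log n).$$
*The protocol takes the $p_i$ as input, and the implied constants depend only on $a$, $\gamma$ and $A$.*

In a *symmetric source* the pairs $(p_i,E_i)$ are i.i.d., with $\Pr[E_i=1\mid p_i]=p_i\in(0,1)$ and $\Pr[p_i\ne\frac12]>0$, and the $p_i$ are public. Let $H$ and $V$ be the mean and variance of $-\log P(E_i\mid p_i)$.

**Theorem 2.** *Fix a symmetric source, $\gamma>0$, $A\ge2$ and $0<\varepsilon<1$. For large $n$ there are parity protocols with $O(n\log n)$ operations and $O(n^\gamma)$ rounds that achieve, respectively,*

1. *failure probability at most $n^{-A}$ and $\mathbb E[T]\le nH+O(\log n)$;*
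2. *failure probability at most $\varepsilon$ and, in every execution, $T\le nH+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)+O(\log n)$.*

*No parity protocol, whatever its complexity, improves either bound by more than $O(\log n)$.*

A query wastes information to the extent that its reply is biased. The main idea of the proof is to avoid biased queries by keeping some errors *unlocated*. If a block is known to contain exactly one error, then every Boolean function of the position of that error is a parity. We call such a block a token. Tokens let us apply a nonlinear source code to bits that neither party knows. We use them twice: first to build a finite adaptive kernel with very few biased steps, and then to pay for the biased steps that remain when this kernel is applied recursively.

Several ingredients are borrowed. The source code is a homophonic code [14], [15], and its remainder is carried forward much as in asymmetric numeral systems [16]. Tokens are made from repetition groups, as in advantage distillation [17]. Adaptive processing of pair parities appears in [18], [19], and regrouping by reliability in [9]. The recursion follows the pattern of polarization proofs [11], [12], [20]. Growing a resource from a small seed recalls the breeding protocol [21].

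### A. Binary Variable QKD

For the binary-binary distribution every $p_i$ equals the quantum bit error rate $Q$. Let $h$ be the binary entropy and $v(Q)=Q(1-Q)\log^2\frac{1-Q}{Q}$.

**Corollary 3.** *For fixed $0<Q<\frac12$, Theorem 2 holds with $H=h(Q)$ and $V=v(Q)$. Moreover, let $e$ be any fixed error pattern whose weight $w$ is known, with $w/n$ $a$-moderate. Then $e$ can be corrected with $\log\binom nw+O(\log n)$ queries on average over the coins, with the complexity and failure probability of Theorem 1.*

In terms of (2), an efficient interactive protocol thus has $\xi_1=\xi_2=1$ under a fixed budget. On average the second term disappears.

### B. Continuous Variable QKD

For the binary-Gaussian distribution Alice holds uniform signs, and Bob observes them with independent Gaussian noise of variance $\sigma^2$. Let $h(\sigma)$ and $v(\sigma)$ be the conditional entropy and its variance, as in [2].

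**Corollary 4.** *Fix $\sigma>0$, and let Bob publish the absolute values of his observations, which are independent of Alice's string. Then Theorem 2 holds with $H=h(\sigma)$ and $V=v(\sigma)$.*

## III. Notation and Definitions

Logarithms are binary, and distances between distributions are total variation distances. We write $\imath(Z)=-\log P_Z(Z)$, and $\imath(Z\mid Z')$ for the conditional version.

Besides the inequalities of Hoeffding, Bernstein and Berry–Esseen, we use two standard tools. The Chernoff bounds for a sum $S$ of independent $[0,1]$-valued variables state that $\Pr[S\le\frac12\mathbb ES]\le e^{-\mathbb ES/8}$, and that $\Pr[S\ge t]\le2^{-t}$ for $t\ge6\,\mathbb ES$. The leftover hash lemma [22] concerns a vector $Z$ with $\max P_Z\le2^{-\kappa}$ and a uniformly random linear map $F$ into $\mathbb F_2^f$. It states that the distance of $F(Z)$ from uniform, averaged over $F$, is at most $\frac12 2^{(f-\kappa)/2}$.

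A *bit* is an affine function of the unknown vector over $\mathbb F_2$. To *expose* a bit is to condition on its true value. This is a notion of the analysis: a protocol may obtain the value by a query, by a guess, or indirectly. The *parameter* of a bit is its probability of being $1$ given everything exposed so far. A *pool* is a family of bits that are independent under this conditioning.

A *plan* for a pool is a finite binary decision tree. Each inner node carries an affine function of the pool and one of the labels *fair*, *predicted* or *hard*. A predicted node also carries a predicted value. The *run* is the path obtained by exposing the bits at the nodes one after another, and it must determine the whole pool. If the $t$-th node of the run has parameter $p$, put
$$\delta_t=\begin{cases}|p-\frac12|&\text{at a fair node},\\ \text{the conditional probability that the prediction is wrong}&\text{at a predicted node},\\0&\text{at a hard node, or if the run has ended}.\end{cases}$$
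Thus $\phi(p)\le\delta_t$ at every node that is not hard. The *defect* of the plan is $\sum_t\mathbb E\delta_t$. Its *hardness* is the largest number of hard nodes on a path.

We use three elementary facts.

**(P1)** Bits taken from distinct, conditionally independent systems form a pool. After they are exposed the systems are still independent, each being conditioned only on its own bit.

**(P2)** A plan reveals exactly the values of its pool. Plans for successive, adaptively chosen pools can therefore be concatenated, and bounds on their defects and hardnesses add.

**(P3)** If the law of the run changes by distance $\tau$, then each $\mathbb E\delta_t$ changes by at most $2\tau$. To see this, attach a guess to every fair node. Score $\pm\frac12$ at step $t$ for a right or wrong guess, $1$ for a wrong prediction, and $0$ otherwise. Then $\mathbb E\delta_t$ is the largest expected score over all choices of guesses.

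## IV. Proofs

### A. One-Shot Converse Bound for Parity Protocols

The converse is the usual consequence of Kraft's inequality.

**Proposition 5.** *Every parity protocol satisfies $\Pr[\hat E=E,\ T\le\imath(E)-t]\le2^{-t}$ for all $t\ge0$.*

*Proof.* Fix the coins. The correctly decoded patterns $e$ produce distinct strings of replies, none a prefix of another. Hence $\sum_e2^{-T(e)}\le1$ over these patterns. Those with $T(e)\le\imath(e)-t$ have $P_E(e)\le2^{-t}2^{-T(e)}$. ∎

### B. Plans from Hashing

Sections IV-B to IV-D construct a plan of constant size, so the cost of decoding in the next lemma does not matter.

**Lemma 6.** *Let $0<\tau\le\frac12$. A pool of $k$ bits whose parameters satisfy $\sum_i\phi(p_i)\le s$ has a plan of defect at most $\tau$ and hardness $O(\sqrt{1+s}\,\log^2(k/\tau))$.*

*Proof.* Call the pool $Z$, and put $\tau'=\tau/(12k)$ and $\Lambda=\log(k/\tau')$. Except with probability $\tau'$, all bits with $\min\{p_i,1-p_i\}<\tau'/k$ take their likelier values. For each other bit, $\imath(Z_i)$ lies in $[0,\Lambda]$ and has variance
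$$p_i(1-p_i)\log^2\frac{1-p_i}{p_i}=O(\phi(p_i)\Lambda^2).$$
By Bernstein's inequality there are $0\le\kappa_0\le\kappa_1$, with $\kappa_1-\kappa_0=O(\sqrt{1+s}\,\Lambda^2)$, such that $\mathcal T=\{z:\kappa_0\le\imath(z)\le\kappa_1\}$ has probability at least $1-2\tau'$. In particular $|\mathcal T|\le2^{\kappa_1}$ and $\kappa_0\le k+1$.

Expose $\lceil\kappa_1+\log(1/\tau')\rceil$ uniformly random linear forms. Label the first $f=\max\{0,\lfloor\kappa_0-2\log(1/\tau')\rfloor\}\le k$ of them fair and the rest hard. Then expose the $k$ coordinates, predicting them from an element of $\mathcal T$ that fits the values of the forms (arbitrarily if there is none).

Condition on $Z\in\mathcal T$ and average over the forms. By the leftover hash lemma the first $f$ values are within $\tau'$ of uniform. A second element of $\mathcal T$ fits with probability at most $\tau'$. Some choice of forms therefore makes both quantities at most $2\tau'$, and they are at most $4\tau'$ without the conditioning. By (P3) the defect is at most $8f\tau'+4k\tau'\le\tau$. ∎

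### C. Tokens and Exchanges

Let $L=2^\ell\ge4$ be a power of $4$, and let $N=L^3$. An *$(L,\lambda)$-token* is a vector $W$ of $N$ bits with the following conditional law:

- $W$ fails to be a unit vector with probability at most $\lambda$;
- each unit vector has probability at most $(1+1/L)/N$.

**Lemma 7.** *For every $a>0$ there is a constant $C$ with the following property. Let $0<q\le L^{-4}$ and $U\ge1$, and take a pool of $M\ge CUq^{-1}\log(1/q)$ bits with $a$-moderate parameters. One can expose $O(\log(1/q))$ successive pools, with at most $M$ bits in total and generated in $O(M\log M)$ operations, so that the following holds. With probability at least $1-2e^{-U}$ there remain $U$ independent $(L,L^6q^2)$-tokens which, with the exposed values, determine the original pool. Otherwise the exposed values alone determine it.*

*Proof.* By complementing bits we may assume $p_i\in[a,\frac12-a]$. Form $G=\lfloor M/s\rfloor$ groups of $s=\lceil C_1\log(1/q)\rceil$ bits. In a group $Z_1,\dots,Z_s$ expose $Z_1+Z_2$, $Z_1+Z_3$, and so on. By (P1) each step, taken in all groups, is one pool. After $Z_1+Z_t$ the log-odds in favor of the true value of $Z_1$ are
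$$\sum_{i\le t}(-1)^{Z_i}\log\frac{1-p_i}{p_i}.$$
Their absolute value is known from the exposed bits. Stop the group when it reaches $\log(1/q)$.

The terms are independent and bounded by $\log(1/a)$, and their means are bounded below by a positive constant. For suitable $C_1=C_1(a)$ a group therefore stops with probability at least $\frac12$. A stopped group yields a *rare bit*, the indicator that $Z_1$ takes its less likely value, whose odds lie in $[aq,q]$. Except with probability $e^{-G/8}\le e^{-U}$ there are at least $G/4$ rare bits.

Sort the rare bits into $O(L)$ classes, within each of which the odds agree up to a factor $1+1/L$. Cut each class into blocks of $N$ bits. Only $O(L^4)=O(1/q)$ rare bits are left over, so for large $C$ there are at least $G/(8N)$ blocks. Expose the parities of the blocks as one pool. A block has odd parity with probability at least $(1-Nq)Naq\ge Naq/2$. The expected number of odd blocks is thus at least $Gaq/16\ge8U$, and there are at least $U$ of them except with probability $e^{-U}$. Keep $U$ odd blocks if there are that many, and none otherwise.

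Consider a kept block with odds $o_1,\dots,o_N$, whose sum is $o\le Nq\le\frac14$. A pattern of odd weight has probability proportional to the product of the odds on its support. These products sum to $o$ over the unit vectors and to at most $\sum_{k\ge3}o^k/k!\le o^3$ over the other patterns. So the block is not a unit vector with probability at most $o^2\le L^6q^2$, and the $i$-th unit vector has probability at most $o_i/o\le(1+1/L)/N$.

It remains to expose everything else. One pool contains the untouched bits and the bits $Z_1$ of all groups that contributed to no block. The blocks that were not kept are bisected $\log N$ times. At each bisection the parities of all left halves form a pool, by (P1). All exposed bits are linearly independent, so there are at most $M$ of them. Their parameters follow from the log-odds above and from products of the numbers $1-2p$ over sub-blocks. ∎

Next we need a code whose output looks like fair coin tosses.

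**Lemma 8.** *Let $\pi$ be a distribution on $\mathbb F_2^{2\ell}$. There is a map $c$ from $\mathbb F_2^{2\ell}\times\mathbb F_2^\ell$ onto a prefix-free set of words of length at most $4\ell$, computable in $O(L^3\ell)$ operations, such that $w=c(z,d)$ determines $z$ and the set $D_w=\{d':c(z,d')=w\}$ satisfies*
$$\pi(z)\,\frac{|D_w|}{L}\le\Big(1+\frac6{\sqrt L}\Big)2^{-|w|}. \tag{3}$$

*Proof.* Define a distribution $\pi'(z)=(1-1/L)\pi(z)+L^{-3}$. Put $t_z=\lceil-\log\pi'(z)\rceil+\ell/2\le4\ell$ and $k_z=\lfloor2^{t_z}\pi'(z)\rfloor$, so that $\sqrt L\le k_z<2\sqrt L$. Since $\sum_zk_z2^{-t_z}\le1$, there is a prefix-free code with $k_z$ words of length $t_z$ for each $z$. Assign the $L$ values of $d$ to these words as evenly as possible. Then
$$\frac{|D_w|}L\le\frac{1+2/\sqrt L}{k_z}\qquad\text{and}\qquad\pi(z)\le\frac{(1+1/\sqrt L)\,k_z2^{-t_z}}{1-1/L}.$$
The product is at most $2^{-t_z}(1+2/\sqrt L)/(1-1/\sqrt L)$, which gives (3). ∎

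Index the coordinates of a token by $(u,d)\in\mathbb F_2^{2\ell}\times\mathbb F_2^\ell$. For a function $g$ of the index with values in a vector space over $\mathbb F_2$, write
$$g[W]=\sum_{u,d}g(u,d)\,W_{u,d}.$$
This is linear in $W$ for every $g$, and it equals $g(u,d)$ if $W$ is the unit vector at $(u,d)$. In particular $u[W]$ and $d[W]$ are then the two parts of the position.

Let $Z$ be a vector of $2\ell$ bits, and let $c$ be the code for some distribution $\pi$. An *exchange* of $Z$ against $W$ has two steps.

1. Expose the $2\ell$ bits of $y=Z+u[W]$.
2. For $t=1,2,\dots$ expose $c_t[W]$, where $c_t(u,d)$ is the $t$-th letter of $c(u+y,d)$, or $0$ if that word is shorter. Stop when the letters form a codeword $w$, or after $4\ell$ letters.

We call $d[W]$ the *remainder* of the exchange.

**Lemma 9.** *(i) If $W$ is a unit vector, the exchange ends with $w=c(Z,d[W])$. It thus reveals $Z$, $u[W]$ and the fact that $d[W]\in D_w$. The number of bits it exposes is at most*
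$$-\log\pi(Z)+3\ell-\log|D_w|+9/\sqrt L. \tag{4}$$

*(ii) Let $\pi$ be the law of $Z$, and let $W$ be an $(L,\lambda)$-token independent of $Z$. Label the bits of the exchange fair. Afterwards expose the coordinates of $Z$, predicted from $w$ (arbitrarily if there is no codeword). These at most $8\ell$ steps each satisfy $\mathbb E\delta_t\le2\lambda+16/\sqrt L$.*

*Proof.* For a unit vector, $u[W]+y=Z$, so step 2 spells out $c(Z,d[W])$. The number of bits is $2\ell+|w|$, and (4) follows from (3).

For (ii), fix $y$ and a codeword $w$ belonging to $z$. The probability that $W$ is a unit vector and the exchange yields $(y,w)$ is at most
$$\pi(z)|D_w|\frac{1+1/L}{L^3}\le\Big(1+\frac8{\sqrt L}\Big)2^{-2\ell-|w|}.$$
On this event all predictions are right. The law of the path is therefore within $\lambda+8/\sqrt L$ of the law under which the fair nodes are fair coins and no prediction fails. Now apply (P3). ∎

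### D. Plans with Few Hard Nodes

Lemma 6 gives hardness about $\sqrt K$ for $K$ bits. Tokens reduce the exponent to any positive number.

**Proposition 10.** *Fix $a,\zeta,A>0$. For all large $K$, every pool of $K$ bits with $a$-moderate parameters has a plan of hardness at most $K^\zeta$ and defect at most $K^{-A}$.*

*Proof.* Let $\mathsf S(\mu)$ be the following statement: for every $A$ and all large $r$, each pool of at most $r^\mu$ such bits has a plan of hardness $\tilde O(r)$ and defect at most $r^{-A}$. Here $\tilde O$ hides powers of $\log r$ that may depend on $a$, $\mu$ and $A$.

Exposing every coordinate at a hard node proves $\mathsf S(1)$. We show that $\mathsf S(\mu)$ implies $\mathsf S(\mu+\frac1{13})$. The proposition then follows with $\mu\ge2/\zeta$ and $r=K^{1/\mu}$.

Put $\tau=r^{-A'}$ for a large constant $A'$. Let the integer $R=\tilde O(r)$, with $R\ge r$, bound the hardness that $\mathsf S(\mu)$ gives for defect $\tau$. Let $L$ be the largest power of $4$ not exceeding $r^{1/6}$, and set
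$$B=\sqrt L\ge\tfrac12r^{1/12},\qquad q=L^{-5},\qquad\lambda=L^6q^2=L^{-4},\qquad U=R(B-1).$$
Take a pool of at most $r^{\mu+1/13}$ bits. If it has at most $r^2$ bits, Lemma 6 suffices. Otherwise set $\lfloor r^2\rfloor$ bits aside and divide the rest into $B$ *segments* of at most $r^\mu$ bits.

*Step 1: making tokens.* We have $Uq^{-1}\log(1/q)=\tilde O(r^{23/12})$, so Lemma 7 applies to the bits set aside. Expose each of its $O(\log r)$ pools by Lemma 6 with defect $\tau$. This takes $\tilde O(r)$ hard nodes and, except with probability $2e^{-U}$, leaves $U$ independent $(L,\lambda)$-tokens.

*Step 2: running the segments together.* Each segment follows its plan from $\mathsf S(\mu)$ until it reaches a hard node or finishes. We then expose the $B$ waiting bits jointly, using the constant $0$ for a finished segment. After exactly $R$ such joint exposures, all segments can finish without meeting another hard node.

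A joint exposure works as follows. Pad each waiting bit with zeros to a symbol in $\mathbb F_2^\ell$. Pair the symbols, and exchange each pair $Z$ against a fresh token as in Lemma 9(ii), with $\pi$ the conditional law of $Z$. This exposes all the symbols and leaves half as many remainders, which are the symbols of the next level. After $\log B$ levels we have used $B-1$ tokens and one symbol is left. Expose it at $\ell$ hard nodes.

Once $Z$ is exposed, the other bits of its exchange are functions of the token alone. Hence, at the start of every level, all segments and tokens are conditionally independent, and each segment is conditioned only on its own run. This justifies the use of Lemma 9(ii). It also shows that each segment still contributes at most $\tau$ to the defect.

The bits of the exchanges are not placed in the plan directly, because their values $\delta_t$ are too large. Instead, the exchanges of a level proceed in parallel, and their $t$-th bits form a pool for each $t\le8\ell$. Given the history before the level, the parameters in this pool are independent random variables. Each satisfies $\mathbb E\phi(p)\le2\lambda+16/\sqrt L\le18/B$. By the Chernoff bound, $\sum\phi(p)=O(\log r)$ except with probability $\tau$. Lemma 6 then exposes the pool with defect $\tau$ and hardness $\tilde O(1)$.

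A joint exposure consists of $O(\log^2r)$ such pools. So Step 2 has hardness $\tilde O(R)=\tilde O(r)$.

*Step 3: clearing the tokens.* For each token $W$, both $u[W]$ and $d[W]$ are now exposed. Let $\hat W$ be the unit vector at that position, so that $W+\hat W=0$ whenever $W$ is a unit vector. Except with probability $\tau$, at most $g=\lceil6U\lambda+\log(1/\tau)\rceil$ tokens are not unit vectors. The list of all $W+\hat W$ then lies in a fixed set $\mathcal S$ with
$$\log|\mathcal S|\le g(N+\log U)=\tilde O(r),$$
because $U\lambda N\le R$ and $N\le\sqrt r$. By a union bound over pairs, some linear map with $\lceil2\log|\mathcal S|\rceil$ output bits is injective on $\mathcal S$. Expose these bits at hard nodes. Then expose all token coordinates, predicted from the matching element of $\mathcal S$.

If Step 1 yields no tokens, or a pool in Step 2 violates the bound on $\sum\phi(p)$, finish at once by exposing all original bits with arbitrary predictions. This adds no hard nodes. The total defect is at most $r^{C}(\tau+e^{-U})$, where $C$ depends only on $\mu$. Taking $A'$ large proves $\mathsf S(\mu+\frac1{13})$. ∎

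### E. A Fast Plan for Arbitrary Pools

We now use Proposition 10, with constant $K$, as the kernel of a recursion. A *batch* is a set of consecutive nodes that can be listed before any of their values is known.

**Proposition 11.** *Fix $0<\zeta\le1$. There is an algorithm that, for large $n$ and any pool of $m\le n$ bits, generates a plan of depth at most $m$ with the following properties.*

1. *At every node $\delta_t\le n^{-3}$.*
2. *Except with probability $n^{-3}$, the run has at most $n^\zeta$ hard nodes, consists of at most $n^\zeta$ batches, and is generated in $O(m\log n+n^\zeta)$ operations.*

*Proof.* Put $\theta=n^{-3}$, $\alpha=\zeta/8$ and
$$\psi(p)=\min\big\{|1-2p|,\ 2\sqrt{p(1-p)}\big\},$$
so that $\psi\le2\sqrt\phi$. The *mass* $S$ of a pool is the sum of $\psi$ over its parameters. Choose first $\eta<\frac12$ small, and then $K\ge2/\eta$ large, so that
$$\rho:=2\eta^\alpha+(3/4)^\alpha+\eta^{-\alpha}K^{-\alpha/2}+K^{-1}<1.$$

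Parameters with $\psi\ge\eta$ are $\eta^2/4$-moderate. Apply Proposition 10 with $a=\eta^2/8$ to all $K$-tuples of $a$-moderate parameters on a fine finite grid. Delete every node whose bit is an affine function of earlier ones, so that each plan has depth $K$. By (P3), rounding to the grid changes the defect as little as we wish. For large $K$ we thus obtain a finite table that gives, for any pool of $K$ bits with $\psi\ge\eta$, a plan of hardness at most $K^{\alpha/2}$ and defect at most $K^{-6/\alpha}$.

*The algorithm.* A call on a nonempty pool does the following.

1. Output each bit with $\psi\le\theta$. It is a fair node if $|1-2p|\le\theta$, and otherwise a node predicted to take its likelier value.
2. Call a remaining bit *high* if $|1-2p|<\eta$, *low* if $2\sqrt{p(1-p)}<\eta$, and *central* otherwise. Pair high bits with high bits and low bits with low bits, so that partners have the same $\lfloor\log\psi\rfloor$. Divide the central bits into groups of $K$. Output the $O(\log n)$ bits left over as hard nodes.
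3. Make recursive calls, in this order, on (a) the sums of the high pairs, (b) the first members of the high pairs together with the sums of the low pairs, and (c) the first members of the low pairs.
4. Let the groups follow their tabulated plans in parallel. In an *easy slot*, make a recursive call on the next bits of all groups whose next node is not hard. After $K$ easy slots every unfinished group waits at a hard node. In a *hard slot*, make a recursive call on these bits. Repeat until all groups finish.

There are at most $K^{\alpha/2}$ hard slots and $K^2$ easy slots. By (P1) and (P2) each recursive call is made on a pool. Property 1 holds by construction.

*Contraction of the mass.* Consider a pair with values $\psi_1,\psi_2$, which differ by a factor of at most $2$, and write $\beta_i=1-2p_i$. The sum of the pair has $1-2p=\beta_1\beta_2$. Given the sum, the first member has
$$1-2p=\frac{\beta_1\pm\beta_2}{1\pm\beta_1\beta_2}\quad\text{with probability}\quad\frac{1\pm\beta_1\beta_2}2.$$

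For a high pair, $\psi_i=|\beta_i|$. The sum has $\psi\le\psi_1\psi_2$, and the first member has $\mathbb E\psi\le\max\{\psi_1,\psi_2\}\le\frac23(\psi_1+\psi_2)$.

For a low pair, $\psi_i=(1-\beta_i^2)^{1/2}$. The sum has $\psi\le(\psi_1^2+\psi_2^2)^{1/2}\le\frac34(\psi_1+\psi_2)$, and the first member has $\mathbb E\psi\le\psi_1\psi_2$.

So the calls (a), (b) and (c) have expected masses at most $\eta S$, $\frac34S$ and $\eta S$.

There are at most $S/(K\eta)\le S/2$ groups, so a hard slot has mass at most $S/(K\eta)$. In an easy slot, the expected value of $\phi$ contributed by a group is at most the defect of its plan. Since $\psi\le2\sqrt\phi$, the slot has expected mass at most $SK^{-3/\alpha}$. Jensen's inequality now gives, conditionally on the history before the call,
$$\mathbb E\sum_{\text{children}}S_{\text{child}}^\alpha\le\rho\,S^\alpha. \tag{5}$$

*The number of calls.* Say that a call is *active* if it contains a bit with $\psi>\theta$. Only active calls have children, and each has $O(1)$ of them. By (5), the expected sum of $S^\alpha$ over a call and all its descendants is at most $n^\alpha/(1-\rho)$. Hence a call on any pool of at most $n$ bits leads on average to at most
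$$\nu=\frac{(n/\theta)^\alpha}{1-\rho}=O(n^{\zeta/2})$$
active calls.

A child has at most half as many bits as its parent, so the recursion has depth at most $\log n$. When any call starts, the remaining work therefore consists of $O(\log n)$ calls and their descendants. Whatever the history, the expected number of active calls still to come is $O(\nu\log n)$. By Markov's inequality, twice this bound is exceeded with conditional probability at most $\frac12$. Applying this $\lceil3\log n\rceil$ times in succession shows that, except with probability $n^{-3}$, there are $O(\nu\log^2n)$ calls.

Each call outputs one batch with $O(\log n)$ hard nodes. Apart from its children, a call on $m'$ bits takes $O(m'+\log n)$ operations. This includes updating parameters, recovering the values of its bits, and forming each party's parities for the children. The children together have at most as many bits as the call did not output itself. The bound on the depth and property 2 follow. ∎

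### F. Proof of Theorem 1

Querying the fair and hard nodes of Proposition 11 already leaves an excess of only about $n^\zeta$. To remove it, we obtain the hard bits through exchanges. The tokens come from a much smaller part of the string, which is treated in the same way.

*Parameters.* We may assume that $n$ is large. Put $\zeta=\min\{\gamma,1\}/250$. Define $n_J=n$ and $n_{j-1}=\lceil n_j^{2/3}\rceil$, down to the first value $n_0$ below a large constant. For $j<J$ choose disjoint sets $I_j$ of $n_j$ positions with $a$-moderate probabilities. Let $I_J$ contain all other positions.

For $j<J$, apply Lemma 7 to the errors in $I_j$ with
$$U_j=\lceil n_j^{3\zeta}\rceil,\qquad q_j=n_j^{-1+4\zeta},$$
and with $L_j$ the least power of $4$ that is at least $U_j^2$. The hypotheses hold because $n_j$ is large. Treat the errors in $I_J$ as a single pool. Expose every pool arising from $I_j$ by Proposition 11 with $n_j$ in place of $n$.

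We call the result the *reference run* of $I_j$. It depends only on the errors in $I_j$. Let $\Gamma_j$ be its sequence of values and $\mathbf W_j$ its list of tokens, which may be empty. Then
$$\imath(E)=\sum_j\big(\imath(\Gamma_j)+\imath(\mathbf W_j\mid\Gamma_j)\big), \tag{6}$$
and all terms are nonnegative.

Call the reference run *regular* if no prediction fails, property 2 of Proposition 11 holds for each pool, and, for $j<J$, tokens are produced. This fails with probability $O(n_j^{-2})$. A regular run has at most $n_j^{2\zeta}$ batches and hard nodes, and $n_j^{2\zeta}\le U_{j-1}$.

*The protocol.* Stage $j=0,\dots,J$ may receive tokens $W^{(1)},\dots,W^{(U)}$ from the previous stage. In that case we write $U=U_{j-1}$ and $L=2^\ell=L_{j-1}$. The stage has three steps.

1. Follow the plans on $I_j$, querying the fair nodes and accepting the predictions. If no tokens were received, query the hard nodes too. Otherwise, at the $i$-th hard node, with bit $b$, query the bits of an exchange of
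$$Z=(b,\ d[W^{(i-1)}],\ 0,\dots,0)$$
against $W^{(i)}$. Use the distribution $\pi$ under which $b$ has its parameter in the plan and, independently, the previous remainder is uniform on $D_{i-1}$. Decode as if $W^{(i)}$ were a unit vector, and put $D_i=D_w$. For $i=1$ the previous remainder is $0$ and $D_0=\{0\}$.
2. If tokens were received, query the last remainder, and the $3\ell$ bits $u[W],d[W]$ of each unused token. This gives estimates of all tokens, and hence of the errors in $I_{j-1}$.
3. The parties now hold estimates of the errors in $I_0\cup\dots\cup I_{j-1}$ and of the bits exposed on $I_j$. Test them by querying $\lceil A\log n_j\rceil$ uniformly random linear combinations of these bits. If all agree, pass any new tokens to the next stage. Otherwise query every position in $I_0\cup\dots\cup I_j$ and pass on no tokens.

If an exchange yields no codeword, or a pool is about to exceed the bounds of property 2, the stage is cut short and treated as if its test had failed.

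*Correctness and complexity.* Wrong estimates pass the test of stage $j$ with probability at most $n_j^{-A}$. For $j=J$ this is the claimed error bound, and it holds for every fixed error pattern.

In every execution, stage $j$ makes $O(n_j)$ queries in $O(n_j^{2\zeta}\log n_j)$ rounds. It takes $O(n_j\log n_j)$ operations, of which the tokens account for only $O(UL^3\ell)=o(n_j)$. Summing over $j$ gives the claimed complexity.

*Bad events.* Let $\mathcal B_j$ be the event that the reference run of $I_j$ is not regular, or a token in $\mathbf W_{j-1}$ is not a unit vector, or wrong estimates passed the test of stage $j-1$. The second possibility has probability at most
$$U_{j-1}L_{j-1}^6q_{j-1}^2=O\big(n_{j-1}^{-2+47\zeta}\big)=O\big(n_j^{-6/5}\big).$$
The third has probability at most $n_{j-1}^{-2}\le n_j^{-4/3}$. Hence $\Pr[\mathcal B_j]=O(n_j^{-6/5})$.

Outside $\mathcal B_j$, any tokens received are those of $\mathbf W_{j-1}$, and Lemma 9(i) applies to each exchange. The stage then follows the reference run, passes its test and, if $j<J$, passes on tokens.

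*Counting queries.* Suppose that $\mathcal B_j$ does not occur and that tokens were received. Let $\pi_t$ be the conditional probability of the value at the $t$-th node, so that $\imath(\Gamma_j)=-\sum_t\log\pi_t$.

A predicted node costs nothing. A fair node has $\pi_t\le\frac12+n_j^{-3}$, so its cost of one query is at most $-\log\pi_t+3n_j^{-3}$. By (4), the $i$-th hard node costs at most
$$-\log\pi_t+3\ell+\log|D_{i-1}|-\log|D_i|+9/\sqrt L.$$
The set sizes telescope, with $|D_0|=1$, and $U\le\sqrt L$. Including steps 2 and 3, the stage makes at most $\imath(\Gamma_j)+3\ell U+O(\log n_j)$ queries.

On the other hand, the definition of a token gives
$$\imath(\mathbf W_{j-1}\mid\Gamma_{j-1})\ge U\big(3\ell-\log(1+1/L)\big)\ge3\ell U-2.$$
The number of queries in the stage is therefore at most
$$\imath(\Gamma_j)+\imath(\mathbf W_{j-1}\mid\Gamma_{j-1})+O(\log n_j).$$

If $\mathcal B_j$ does not occur but no tokens were received, the stage costs at most $\imath(\Gamma_j)+n_j^{2\zeta}+O(\log n_j)$. In this case either $j=0$ and the extra term is a constant, or $\mathcal B_{j-1}$ occurred and the extra term is at most $n_{j-1}$. If $\mathcal B_j$ occurs, the stage costs $O(n_j)$.

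Now sum over the stages, using (6) and $\sum_j\log n_j=O(\log n)$. For a constant $C$, every error pattern and all coins,
$$T\le\imath(E)+C\log n+C\sum_{j=0}^Jn_j\,\mathbf 1[\mathcal B_j]. \tag{7}$$
The last sum has expectation $O(\sum_jn_j^{-1/5})=O(1)$. ∎

### G. Proof of Theorem 2

Here $\imath(E)$ is computed given the $p_i$. It is a sum of $n$ i.i.d. terms with mean $H$, variance $V>0$ and finite third moment.

Choose $a>0$ with $\Pr[\phi(p_1)\ge a]\ge2a$. The hypothesis of Theorem 1 then fails with exponentially small probability, and in that case we query every position. This proves part 1.

For part 2, condition on values $p_i$ that satisfy the hypothesis. Let $\Delta=C\sum_{j<J}n_j\mathbf 1[\mathcal B_j]$. It has bounded mean and is independent of the errors in $I_J$. The set $I_J$ contains at least $an/2$ positions with $a$-moderate probabilities. By the Berry–Esseen theorem, their contribution to $\imath(E)$ falls in any given interval of length $t$ with probability $O((t+1)/\sqrt n)$. Conditioning on everything else, we get for every $m$
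$$\Pr[m-\Delta<\imath(E)\le m]=O\big(\mathbb E[\Delta+1]/\sqrt n\big)=O(n^{-1/2}).$$
Together with (7) and the bound on $\Pr[\mathcal B_J]$, this gives
$$\Pr[T>m+C\log n]\le\Pr[\imath(E)>m]+O(n^{-1/2}).$$

Average over the $p_i$ and apply the Berry–Esseen theorem to $\imath(E)$. For $m=nH+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)+C'$ with a large constant $C'$, the right side is at most $\varepsilon-n^{-A}$. Stopping the protocol before it exceeds $m+C\log n$ queries proves part 2.

For the converse, suppose first that $T\le m$ always and that the failure probability is at most $\varepsilon$. Proposition 5 with $t=\frac12\log n$ gives $\Pr[\imath(E)\ge m+\frac12\log n]\le\varepsilon+n^{-1/2}$. By the Berry–Esseen theorem,
$$m\ge nH+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon)-\tfrac12\log n-O(1).$$

Suppose instead that the failure probability is at most $1/n$. By Proposition 5, correct executions contribute at most $\int_0^\infty2^{-t}dt<2$ to $\mathbb E[\imath(E)-T]$. Since $\Pr[\imath(E)\ge n+t]\le2^{-t}$, failed executions contribute at most $3$. Hence $\mathbb E[T]\ge nH-5$. ∎

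### H. Proof of Corollaries 3 and 4

For $p_i=Q$, the variable $-\log P(E_i)$ has mean $h(Q)$ and variance $v(Q)$. This gives the first claim of Corollary 3.

For the second claim, apply a public random permutation and run the protocol of Theorem 1 with $p_i=w/n$. Then $\imath(E)=nh(w/n)=\log\binom nw+O(\log n)$. The permuted pattern follows the product law conditioned on weight $w$, an event of probability $\Omega(n^{-1/2})$. So the reference run of $I_J$ is irregular with probability $O(n^{-3/2})$.

All other events that make up the $\mathcal B_j$ depend only on the coins and on the errors outside $I_J$. Given those errors, the total weight equals $w$ with probability $O(n^{-1/2})$ under the product law. The conditioning therefore increases the probabilities of these events by at most a constant factor. The claim follows from (7).

For Corollary 4, let $x_i\in\{\pm1\}$ be Alice's symbol and $y_i$ Bob's observation, and let $E_i$ indicate that their signs differ. The pair $(|y_i|,E_i)$ is a function of $x_iy_i$, which is independent of $x_i$. Given $|y_i|$, the error probability is $p_i=(1+e^{2|y_i|/\sigma^2})^{-1}$. This is a symmetric source with $P(E_i\mid p_i)=P(x_i\mid y_i)$, so $H=h(\sigma)$ and $V=v(\sigma)$. ∎

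## V. Conclusion

For symmetric sources with known error probabilities, interactive parity protocols reach the finite key limit of information reconciliation in quasi-linear time. The remaining uncertainty is $O(\log n)$, the same order as in the information-theoretic bounds of [2].

Three issues are not resolved here. First, the kernel in Proposition 11 is astronomically large, so the theorems say nothing about practical block lengths. Tokens and exchanges are simple, however, and it would be useful to know whether they improve Cascade in practice. Second, the protocol needs the error probabilities, or the exact error weight, in advance. Third, Bob's replies are as long as Alice's messages, so the method gives no comparable bound when all communication is charged or when no replies are allowed.
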